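\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Exact Computational Exponents for Shared Variable Selection with Mixed-Type Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask methods for outcomes of different types usually add up one loss per task, and their theory measures the benefit of sharing by the sample size saved. In nonlinear variable selection the main obstacle is often computation, since finding $s$ important predictors among $p$ can require a search of order $p^s$. We determine how much of this search is removed when several outcomes are recorded on the same subjects. We work in the multitask transformation model, with unknown monotone transformations, an unknown error distribution and dependent predictors. If the target functions of $r$ continuous outcomes have linearly independent gradients at one point and no important predictor is arbitrarily weak, then forward selection on products of ranks recovers the support from $O(\log p)$ subjects with a search of order $p^{s+1-r}$. More generally, we bound the exponent by a combinatorial invariant of the Jacobian. We prove matching statistical query lower bounds for every pattern of linear dependence that an integer matrix can have. With at most $\ell$ tasks per query, the worst-case exponent is exactly $s+1-\min(r,\ell)$. In this query model, methods based on gradients of task-specific losses therefore remain at $p^s$ under any weighting. Independent gradients guarantee no saving for any fixed number of binary outcomes, but at a given level of diversity, sufficiently many outcomes of any type yield the full saving.
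\end{abstract}

\section{Introduction}

Biomedical studies often record several outcomes on each subject, together with a long list of candidate predictors of which only a few matter. The outcomes may be continuous, ordinal or binary. Li et al.\ (2026) described such data by a multitask transformation model, in which each outcome is an unknown monotone transformation of a sparse nonlinear function plus an error. They fitted a neural network by summing one rank loss per task and penalizing a shared first layer. Their selection guarantee concerns a global minimizer, and it requires a separation condition on the network parameters and $p=o(n)$. This leaves two basic questions. How much easier do additional outcomes make the search for the important predictors? And can a sum of task-specific losses collect that benefit?

For linear models, much is known. Sharing reduces the sample size needed to find a common support (Lounici et al., 2009), and the rate for estimating a common subspace is governed by the diversity of the task coefficients (Cai et al., 2026). Closest to our first question, Davies and Eldar (2012) studied noiseless underdetermined linear systems with $s$ common nonzero rows. They showed that observations of rank $r$ reduce exhaustive search to subsets of size $s-r$, each followed by a scan of the predictors, and that mixed-norm penalties do not exploit this rank in the worst case. Their argument uses the linear span of the exact responses, which is not available after nonlinear effects, errors and unknown transformations.

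In nonparametric regression with fixed sparsity, $O(\log p)$ observations identify the support, by a search over subsets (Comminges and Dalalyan, 2012). Faster procedures assume that the predictors can be detected one at a time. Screening methods impose a marginal signal condition (Kong et al., 2017). Forward selection methods, including those for multivariate responses, assume that every insufficient set can be improved by a fixed amount by adding one predictor (Azadkia and Chatterjee, 2021; Huang et al., 2022; Ansari and Fuchs, 2024). Pure interactions violate these conditions. It has been observed that summing over outcomes discards information in their joint distribution (Ansari and Fuchs, 2024; Zhang et al., 2026), but not how much this costs in variable selection.

The cost of the search has been studied through leap exponents (Abbe et al., 2023). For a known link and independent predictors, Joshi et al.\ (2024) proved that the statistical query complexity is $p^k$, where $k$ is the number of predictors that must be added at once to reveal new dependence with the response. Their theorem allows vector responses, but it does not say how $k$ changes as outcomes are added. Collins et al.\ (2024) showed that training on many random binary tasks recovers shared features. To our knowledge, no previous result gives the worst-case exponent for a given collection of nonlinear tasks.

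This paper obtains that exponent from the Jacobian of the target functions. We call a group of predictors \emph{pivotal} if freezing it lowers the rank of the Jacobian. We prove that a product of outcome ranks always detects a pivotal group, whatever other predictors have been selected. Forward selection on these products then succeeds with dependent predictors, correlated heavy-tailed errors and $p$ exponential in $n$. Matching query lower bounds show that the resulting exponent is sharp. In particular, each functionally independent continuous outcome after the first saves a factor of $p$, while queries on one task at a time save nothing in the worst case. The exponent $s+1-r$ has the form of the bound of Singleton (1964), and our hard examples are smooth analogues of the resilient functions of Chor et al.\ (1985).

\section{Method}

\subsection{Multitask Transformation Model}

We observe $n$ independent copies $(x_i,y_{1i},\ldots,y_{Ti})$ of $(X,Y_1,\ldots,Y_T)$, where $X\in[0,1]^p$ and $p\ge2$. Following Li et al.\ (2026), we suppose that
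\begin{equation}\label{eq:model}
Y_t=\mathcal D_t(W_t),\qquad W_t=f_t(X_S)+\epsilon_t,\qquad t=1,\ldots,T.
\end{equation}
Each $\mathcal D_t$ is unknown and nondecreasing, and the vector $(\epsilon_1,\ldots,\epsilon_T)$ is independent of $X$. Its coordinates may be dependent. The goal is to recover $S\subseteq[p]=\{1,\ldots,p\}$. The size $s=|S|$ is fixed, while $p$ and $T$ may grow. A target function $f_t$ may depend on only part of $S$, so task-specific predictors are allowed.

\subsection{Joint Rank-based Selection}

Let $F_t$ be the distribution function of $Y_t$. Write $V_t=F_t(Y_t)$ for the population rank, $V=(V_1,\ldots,V_T)$, and
\[
\mu_t(x)=\E F_t\{\mathcal D_t(f_t(x)+\epsilon_t)\}=\E(V_t\mid X_S=x).
\]
Let $\mathcal G_{d,\ell}$ be the set of monomials $g(v)=v_{t_1}\cdots v_{t_{d'}}$ with $1\le d'\le d$ that involve at most $\ell$ distinct tasks. There are at most $(T+1)^d$ of them. We treat each $g(V)$ as a derived outcome.

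Divide $[0,1]$ into $b$ equal bins, and let $Z_j$ be the bin containing $X_j$. For disjoint $A,J\subseteq[p]$, define
\[
Q_g(A)=\E\big[\E\{g(V)\mid Z_A\}^2\big],\qquad
\Delta(J\mid A)=\max_{g\in\mathcal G_{d,\ell}}\{Q_g(A\cup J)-Q_g(A)\}.
\]
Thus $\Delta(J\mid A)$ is the largest gain in explained variance that $J$ brings to a derived outcome. The criterion involves no task weights.

\subsection{Implementation}

Let $\hat v_{ti}=n^{-1}\sum_{i'}I(y_{ti'}\le y_{ti})$ and $\hat v_i=(\hat v_{1i},\ldots,\hat v_{Ti})$, and let $z_i$ be the vector of bins of $x_i$. With $0/0=0$, set
\[
\hat\alpha_z=\frac1n\sum_{i=1}^nI(z_{iA}=z),\qquad
\hat\rho_z=\frac1n\sum_{i=1}^n g(\hat v_i)I(z_{iA}=z),\qquad
\widehat Q_g(A)=\sum_z\frac{\hat\rho_z^2}{\hat\alpha_z}.
\]
Define $\widehat\Delta$ from $\widehat Q_g$ as above. Algorithm~\ref{alg} adds at most $k$ predictors per step and then prunes. This scheme, and the use of a bounded criterion to limit the number of steps, are familiar from Bresler (2015) and Azadkia and Chatterjee (2021). The issue is how small $k$ can be.

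\begin{algorithm}[ht]
\caption{Joint Rank Forward Selection}\label{alg}
\begin{algorithmic}[1]
\Require Data, step size $k$, task order $\ell$, degree $d$, bin count $b$, threshold $\delta$
\State $\widehat A\gets\emptyset$
\While{some $J\subseteq[p]\setminus\widehat A$ with $|J|\le k$ has $\widehat\Delta(J\mid\widehat A)>\delta/2$}
\State $\widehat A\gets\widehat A\cup J$
\EndWhile
\Ensure $\widehat A$ and $\widehat S=\{j\in\widehat A:\widehat\Delta(\{j\}\mid\widehat A\setminus\{j\})>\delta/2\}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}

\subsection{Identifiability through Pivotal Groups}

We begin at the population level. All proofs are in the Web Appendices. Fix $B\ge1$, $\beta>1$ and $\kappa>0$. Let $\mathcal H^\beta(B)$ be the H\"older ball defined in Web Appendix A.

\begin{assumption}\label{as:design}
There are a closed cube $\mathcal C\subseteq[0,1]^S$ of side at least $1/B$ and a probability measure $\nu$ such that the law of $(X_S,X_{S^c})$ is bounded below by $B^{-1}\mathrm{Leb}_{\mathcal C}\otimes\nu$.
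\end{assumption}

\begin{assumption}\label{as:reg}
For each $t$, $f_t\in\mathcal H^\beta(B)$, the error $\epsilon_t$ has a density bounded by $B$, and $\E\log(1+|\epsilon_t|)\le B$.
\end{assumption}

Assumption~\ref{as:design} allows arbitrary dependence among the unimportant predictors. It holds if, with probability bounded away from zero, the conditional density of $X_S$ given $X_{S^c}$ is bounded below on $\mathcal C$. Gaussian copulas whose smallest eigenvalue is bounded away from zero are an example. Assumption~\ref{as:reg} allows Cauchy errors.

We next describe the functions of $X_S$ that the ranks measure well. Let $\eta>0$, and let $\widetilde Y_t$ be an independent copy of $Y_t$.

\begin{definition}\label{def:res}
A function $u\in\mathcal H^\beta(B)$ is \emph{resolved} if either
\begin{itemize}
\item[(a)] $u=f_t$ for a task with $\PP(Y_t=\widetilde Y_t)\le\eta$; or
\item[(b)] $u=\sum_tw_t\mu_t$, where $\sum_t|w_t|\le1$ and $\E|\sum_tw_t\{V_t-\mu_t(X_S)\}|\le\eta$.
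\end{itemize}
It \emph{uses} task $t$ in case (a), and the tasks with $w_t\ne0$ in case (b).
\end{definition}

Case (a) covers every continuous outcome, however noisy, and discrete outcomes with few ties. Case (b) covers averages of many outcomes of any type.

\begin{definition}\label{def:piv}
Let $J\subseteq K\subseteq S$. The set $J$ is \emph{$\ell$-pivotal in $K$} if there are $q\ge1$ resolved functions $u=(u_1,\ldots,u_q)$, using at most $\ell$ tasks in total, such that
\begin{itemize}
\item[(P1)] some $q\times q$ minor of $\partial u/\partial x_K$ has absolute value at least $\kappa$ at some point of $\mathcal C$;
\item[(P2)] $\partial u/\partial x_{K\setminus J}$ has rank less than $q$ everywhere, and $|K\setminus J|<q+\beta-1$.
\end{itemize}
The \emph{pivot exponent} $k_\ell$ is the least $k\ge1$ such that every $K\subseteq S$ with $|K|>k$ has an $\ell$-pivotal subset of size at most $k$.
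\end{definition}

Here $K$ stands for the important predictors that have not yet been found. The inequality in (P2) is the smoothness requirement of Sard's theorem. It is automatic when $\beta>s$ or $|K\setminus J|\le q$. We always have $k_\ell\le s$.

\begin{theorem}\label{thm:pop}
There are positive constants $\eta_0$, $d_0$, $b_0$ and $\delta_0\le\kappa/2$, depending only on $(s,\beta,B,\kappa)$, with the following property. Suppose that Assumptions~\ref{as:design}--\ref{as:reg} hold, $\eta\le\eta_0$, $d\ge d_0$ and $b\ge b_0$. Then, for every $A\subseteq[p]$ and every $J$ that is $\ell$-pivotal in $S\setminus A$,
\[
\Delta(J\mid A)\ge\delta_0 .
\]
\end{theorem}

The bound is uniform in $p$, $T$, the transformations and the conditioning set. It comes from a count of dimensions. Given $X_A$, the vector $u(X_S)$ spreads part of its mass over a set of positive volume in $\R^q$. Given $X_J$ as well, it is confined to a set of volume zero. Independent additive errors cannot hide this difference, because a compactly supported distribution is determined by its low frequencies, a fact familiar from deconvolution (Meister, 2007). From now on we take $\eta=\eta_0$.

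\begin{proposition}\label{prop:rank}
Suppose that Assumptions~\ref{as:design}--\ref{as:reg} hold. Let $1\le r\le s$, $0<\kappa_0\le1$ and $\kappa\le\{\kappa_0/(2B^2)\}^s/s!$.

(i) Suppose that $r$ tasks have tie probability at most $\eta_0$, and that the Jacobian of their target functions has an $r\times r$ minor of absolute value at least $\kappa_0$ at some point of $\mathcal C$. Then $k_\ell\le s+1-\min(r,\ell)$ for every $\ell$.

(ii) Suppose that the errors are independent, that every $\mu_t\in\mathcal H^\beta(B)$, and that the $r$th largest eigenvalue of $T^{-1}\sum_t\nabla\mu_t\nabla\mu_t^\top$ is at least $\kappa_0$ at some point of $\mathcal C$. If $T\ge\eta_0^{-2}$, then $k_T\le s+1-r$, whatever the types of the outcomes.

In both cases, every $J\subseteq K\subseteq S$ whose size equals the stated bound is pivotal in $K$.
\end{proposition}

\subsection{Variable Selection}

Exact recovery needs a minimal signal condition. The following one concerns the effect of a predictor when all other predictors are held fixed, so it allows pure interactions of any order.

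\begin{assumption}\label{as:signal}
For each $j\in S$, either $\max_t\E\operatorname{Var}\{\mu_t(X_S)\mid X_{-j}\}\ge\kappa$, or some resolved function $u$ using at most $\ell$ tasks has $\max_{\mathcal C}|\partial u/\partial x_j|\ge\kappa$.
\end{assumption}

\begin{theorem}\label{thm:alg}
Under the conditions of Theorem~\ref{thm:pop}, let $1\le k\le s$, $0<\delta\le\delta_0$ and $b\ge2dsB^2/\sqrt\delta$. There is a constant $C$, depending only on $(s,B,d,b,\delta)$, such that for $n\ge C\log(pT)$ the following statements hold with probability at least $1-e^{-n/C}$.

(i) Algorithm~\ref{alg} stops after at most $C(|\mathcal G_{d,\ell}|\,np^k+Tn\log n)$ operations. Moreover, $|\widehat A|\le C$, and $S\setminus\widehat A$ has no $\ell$-pivotal subset of size at most $k$.

(ii) If $k\ge k_\ell$ and Assumption~\ref{as:signal} holds, then $\widehat S=S$.
\end{theorem}

\begin{corollary}\label{cor:rank}
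Suppose in addition that either condition of Proposition~\ref{prop:rank} holds and that $T$ is fixed. Take $\ell=T$ and $k=s+1-r$. With the same probability, Algorithm~\ref{alg} uses $O(np^{s+1-r}+n\log n)$ operations and $|S\setminus\widehat A|\le s-r$. If Assumption~\ref{as:signal} holds, or if $r=s$, then $\widehat S=S$.
\end{corollary}

Even without a minimal signal condition, Corollary~\ref{cor:rank} yields a list of $O(p^{s-r})$ sets of size $s$ that includes $S$. Any low-dimensional estimator, such as a rank-based network, can be fitted over this list. When $r=s$, the one-predictor improvement that forward selection methods usually assume is a consequence of the model, and the running time is linear in $p$.

\subsection{Matching Lower Bounds}

We use the statistical query model of Kearns (1998), extended to several subjects so that it covers rank losses. An \emph{$(\ell,m)$-query} consists of a set $U$ of at most $\ell$ tasks and a measurable function $\phi$, with values in $[-1,1]$, of $m$ independent copies of $(X,Y_U)$. An oracle returns $\E\phi$ with error at most $\tau$. An algorithm may be adaptive and randomized, and it must succeed against every such oracle.

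Algorithm~\ref{alg} can be run with $O(|\mathcal G_{d,\ell}|p^k)$ queries of type $(\ell,d+1)$ at a constant tolerance, with the same selection guarantees (Web Appendix B). A coordinate of the gradient of one task's loss, divided by a bound on its integrand, is a $(1,1)$-query for the Huber or cross-entropy loss. It is a $(1,2)$-query for the smoothed rank loss of Li et al.\ (2026). Penalties do not involve the data, and adaptive weights (Chen et al., 2018; Kendall et al., 2018) are computed from task-specific losses and gradients. In the query model all these methods have $\ell=1$, whatever the network architecture.

We now associate a model with any integer matrix $\M$ with rows $M_1,\ldots,M_{T_1}\in\mathbb Z^s$, together with any number $T_2$ of additional binary tasks. One of $T_1,T_2$ may be zero. If $T_2=0$, we require that $\M$ have no zero column. Put $N=(s+1)^{T_2}$ and
\[
\theta_t=NM_t\quad(t\le T_1),\qquad
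\theta_{T_1+i}=\big(2^{i-1},3^{i-1},\ldots,(s+1)^{i-1}\big)\quad(i\le T_2).
\]
Let $X$ be uniform on $[0,1]^p$, let the errors be independent standard logistic variables, and let $\iota:[s]\to[p]$ be an unknown injection with image $S$. Set
\begin{equation}\label{eq:hard}
c_t=\cos\Big(2\pi\sum_{j=1}^s\theta_{tj}X_{\iota(j)}\Big),\qquad
f_t=\log\frac{2+c_t}{2-c_t},\qquad
Y_t=\begin{cases}W_t,&t\le T_1,\\ I(W_t>0),&t>T_1.\end{cases}
\end{equation}

Let $k_\ell(\M)$ be the least $k\ge1$ with the following property: for every $K\subseteq[s]$ with $|K|>k$, some linear combination $v$ of at most $\ell$ rows of $\M$ has $1\le\|v_K\|_0\le k$. Here $\|\cdot\|_0$ counts nonzero entries. If $\ell\ge T_1$ and no column is zero, $k_\ell(\M)$ is the largest cogirth of a restriction of the column matroid of $\M$.

\begin{theorem}\label{thm:lower}
Let $p\ge2s$. Suppose that, for every $\iota$ in model~\eqref{eq:hard}, an algorithm using $(\ell,m)$-queries of tolerance $\tau$ returns, with probability at least $1/2$, a set of size at most $p/8$ that contains $S$. Then its worst-case number of queries is at least
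\[
\frac{\tau^2}{4\cdot9^{\ell m}}\Big(\frac ps\Big)^{k_\ell(\M)}.
\]
\end{theorem}

The bound holds even though the algorithm knows the whole model except $\iota$ and is only asked to screen. It continues to hold if the continuous outcomes are coarsened.

\begin{corollary}\label{cor:exact}
Fix $s$, $T$ and $\ell$. In each statement below, $m$ is a sufficiently large constant and $\tau$ is a sufficiently small constant.

(i) For every $\M$, model~\eqref{eq:hard} satisfies Assumptions~\ref{as:design}--\ref{as:signal} with constants free of $p$, and $k_\ell=k_\ell(\M)$. The number of $(\ell,m)$-queries necessary and sufficient to recover $S$ is of order $p^{k_\ell}$.

(ii) Let $1\le r\le\min(s,T)$, with $B$ sufficiently large and $\kappa_0$ sufficiently small. Over all models that satisfy Assumptions~\ref{as:design}--\ref{as:signal} and the condition of Proposition~\ref{prop:rank}(i), the worst-case number of $(\ell,m)$-queries necessary and sufficient to recover $S$ is of order
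\[
p^{\,s+1-\min(r,\ell)}.
\]
\end{corollary}

Corollary~\ref{cor:exact} answers both questions in the Introduction. The worst-case saving from $r$ functionally independent continuous outcomes is exactly $p^{r-1}$, and obtaining all of it requires queries that involve $r$ outcomes at once. The difference is computational: Theorem~\ref{thm:alg} with $\ell=1$ and $k=s$ also needs only $O(\log p)$ subjects.

\section{Examples}

We evaluate the exponent in four settings. These are exact calculations, not simulations.

\medskip\noindent\textbf{Setting 1} (continuous outcomes). In model~\eqref{eq:hard}, take $T_1=s$, $T_2=0$ and $M_{tj}=j^{t-1}$. Then $k_\ell=s+1-\ell$ for $\ell\le s$. Joint ranks need order $p$ queries, while task-specific losses need order $p^s$. Indeed, each $Y_t$ is independent of $X_{-j}$ for every $j\in S$. A network that omits even one important predictor therefore has the same population smoothed rank loss as a constant.

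\medskip\noindent\textbf{Setting 2} (binary outcomes). Take $T_1=0$ and any $T_2\ge s$. The Jacobian of the target functions has rank $s$ almost everywhere, yet the exponent is $s$ for all queries. Had the latent variables $W_t$ been recorded, it would be $1$. Dichotomizing can thus cost a factor of $p^{s-1}$. By Proposition~\ref{prop:rank}(ii), the exponent returns to $1$ if each binary task is replicated, with independent errors, a sufficiently large constant number of times.

\medskip\noindent\textbf{Setting 3} (mixed outcomes). Take the first $r$ rows of the matrix in Setting 1 and any $T_2$. The exponent is $s+1-\min(r,\ell)$, so the binary tasks contribute nothing to it.

\medskip\noindent\textbf{Setting 4} (shared pathways). Partition $S$ into groups $G_1,\ldots,G_r$ of size $a$. Let $r$ continuous tasks have
\[
f_t(x)=\varphi_t\{h_1(x_{G_1}),\ldots,h_r(x_{G_r})\},
\]
with infinitely differentiable $\varphi_t$ and $h_i$, and take $\beta>s$. Suppose that at some point of $\mathcal C$ the Jacobian of $(\varphi_1,\ldots,\varphi_r)$ is nonsingular and no partial derivative of any $h_i$ vanishes. If $K$ meets $q$ groups, then $\partial f/\partial x_K$ has rank $q$ at that point. Removing one of these groups from $K$ leaves rank at most $q-1$ everywhere. Hence $k_r\le a$ for small $\kappa$, however many pathways there are. Now repeat each column of the $r\times r$ matrix $(j^{t-1})$ exactly $a$ times. This gives a model of the same form with $k_r=a$ and $k_1=ra$. Joint ranks pay for one pathway at a time, while task-specific losses can be forced to pay for all pathways at once.

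\section{Discussion}

In the multitask transformation model, functional independence among the tasks limits how well interactions can hide an important predictor. The pivot exponent measures this effect, and products of ranks attain it. The results suggest adding such products as auxiliary tasks in multitask networks, since in the query model no reweighting of the original losses can replace them.

Several limitations remain. First, the lower bounds concern statistical queries. They do not cover all algorithms, and stochastic gradient descent on actual samples can behave differently from its query idealization (Dandi et al., 2024; Barzilai and Shamir, 2026). Second, $s$ is fixed, and our constants come partly from compactness and are not suitable for practical tuning. Some deterioration is unavoidable: Web Appendix D shows that $\delta_0$ must be exponentially small in a power of $1/\kappa$. Third, the pivot exponent is a worst-case quantity, and a particular model may be easier. We prove sharpness for dependence patterns representable over the rationals, and we do not know whether it holds for those representable only over the reals.

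\section*{Web Appendix A: Proofs of Theorem~\ref{thm:pop} and Proposition~\ref{prop:rank}}

Let $\beta'\ge1$ be the largest integer strictly below $\beta$. The ball $\mathcal H^\beta(B)$ consists of the functions on a unit cube whose partial derivatives of orders $0,\ldots,\beta'$ are bounded by $B$, and whose derivatives of order $\beta'$ are H\"older continuous with exponent $\beta-\beta'$ and constant $B$. It is compact in the $C^1$ norm. Distances between points are measured in the maximum norm, so its members are $sB$-Lipschitz. For random variables, $\|\cdot\|$ is the $L^2$ norm, and $\E_A=\E(\cdot\mid Z_A)$.

\begin{lemma}\label{lem:approx}
Let $\mathcal K\subset\R^q$ be a compact cube. Let $\mathcal E$ be either the set of monomials or the set $\{e^{\ii\omega^\top v}:\|\omega\|_\infty\le\omega_0\}$, where $\omega_0>0$. For all $L,\gamma>0$ there are a finite set $\mathcal E_0\subset\mathcal E$ and $\Lambda<\infty$ such that every $L$-Lipschitz function $\psi:\mathcal K\to\mathbb C$ with $|\psi|\le1$ is uniformly within $\gamma$ of a linear combination of $\mathcal E_0$ with coefficients bounded by $\Lambda$.
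\end{lemma}

\begin{proof}
Polynomials are dense in $C(\mathcal K)$. The monomial $\prod_lv_l^{a_l}$ is the uniform limit, as $h\downarrow0$, of $\prod_l\{(e^{\ii hv_l}-1)/(\ii h)\}^{a_l}$, whose frequencies are eventually bounded by $\omega_0$. So $\mathcal E$ has dense span in both cases. By the Arzel\`a--Ascoli theorem the functions $\psi$ have a finite $\gamma/2$-net. Approximate each of its members within $\gamma/2$.
\end{proof}

\begin{lemma}\label{lem:sard}
Let $0\le e<q+\beta-1$ and $c>0$. There is $\varepsilon>0$, depending only on $(e,q,\beta,B,c)$, with the following property. If $h:[0,1]^e\to\R^q$ has components in $\mathcal H^\beta(B)$ and Jacobian of rank less than $q$ everywhere, then the $\varepsilon$-neighborhood of its image has volume at most $c$.
\end{lemma}

\begin{proof}
Sard (1942) proved that if a map from an open subset of $\R^e$ to $\R^q$ is of class $C^a$ with $a\ge\max(1,e-q+1)$, then the image of the set where its Jacobian has rank less than $q$ is Lebesgue null. This applies with $a=\beta'$ on each open face of the cube. So each $h$ in the lemma has a compact null image.

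Suppose that the lemma fails for maps $h_i$ and radii $\varepsilon_i\to0$. A subsequence converges in $C^1$ to a map $h$ satisfying the same hypotheses. Some neighborhood of the image of $h$ has volume at most $c$. Along the subsequence, it eventually contains the $\varepsilon_i$-neighborhood of the image of $h_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Constants in this proof depend only on $(s,\beta,B,\kappa)$. Put $K=S\setminus A$, and take $u=(u_1,\ldots,u_q)$ from Definition~\ref{def:piv}. Note that $q\le s$. The operator $\Pi=\E_{A\cup J}-\E_A$ is an orthogonal projection, and
\[
Q_g(A\cup J)-Q_g(A)=\|\Pi g(V)\|^2 .
\]

\emph{Step 1: a Lipschitz test function detects $J$.}
Let $x_0\in\mathcal C$ and the column set $R\subseteq K$ give the minor in (P1), and put $\mathbf H=\partial u/\partial x_R(x_0)$. The entries of $\mathbf H$ are bounded by $B$ and $|\det\mathbf H|\ge\kappa$, so $\mathbf H^{-1}$ is bounded by a constant. First derivatives of functions in $\mathcal H^\beta(B)$ have a common modulus of continuity. Hence there are a constant $h\in(0,1/B]$ and a cube $\mathcal C_0\subseteq\mathcal C$ of side $h$ on which
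\[
\|\mathbf H^{-1}\partial u/\partial x_R-\mathbf I\|_{\rm op}\le1/2 .
\]
On each section of $\mathcal C_0$ with $x_{S\setminus R}$ fixed, the map $x_R\mapsto u(x)$ is therefore injective, and its Jacobian determinant has absolute value at least $2^{-s}\kappa$. Put $c=2^{-s-1}\kappa h^s$. By change of variables, on each such section,
\begin{equation}\label{eq:vol}
\operatorname{vol}(E)\le c\quad\Longrightarrow\quad\operatorname{vol}\{x_R:u(x)\in E\}\le h^q/2 .
\end{equation}
Take $\varepsilon$ from Lemma~\ref{lem:sard} for this $c$ and $e=|K\setminus J|$.

Let $G=S\cap(A\cup J)$, so that $S\setminus G=K\setminus J$. For each possible value $z$ of $Z_G$, let $x^z\in[0,1]^G$ be the center of the corresponding cell, and define
\[
\Gamma_z=\{u(x^z,y):y\in[0,1]^{K\setminus J}\},\qquad
\psi_z(v)=\max\{0,1-\operatorname{dist}(v,\Gamma_z)/\varepsilon\}.
\]
By (P2) and Lemma~\ref{lem:sard}, the set $\{\psi_z>0\}$ has volume at most $c$. By the Lipschitz property of $u$,
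\begin{equation}\label{eq:in}
\psi_{Z_G}\{u(X_S)\}\ge1-sB/(b\varepsilon).
\end{equation}

Let $X'$ be a conditionally independent copy of $X$ given $Z_A$. It has the same law $P_X$ as $X$. Given $X'=x$, the bin vector $Z_G$ of the original $X$ has a law $\lambda(\cdot\mid x_A)$ that depends only on the bins of $x_A$; we define this law arbitrarily on cells of probability zero. Assumption~\ref{as:design} gives
\begin{align*}
\E[1-\psi_{Z_G}\{u(X'_S)\}]
&=\int\sum_z\lambda(z\mid x_A)[1-\psi_z\{u(x_S)\}]\,P_X(dx)\\
&\ge\frac1B\int\!\!\int_{\mathcal C_0}\sum_z\lambda(z\mid x_A)[1-\psi_z\{u(x_S)\}]\,dx_S\,\nu(dx_{S^c})
\ \ge\ \frac{h^s}{2B}.
\end{align*}
For the last inequality, integrate first over $x_R$. The weights $\lambda$ do not depend on $x_R$ because $R\cap A=\emptyset$, so \eqref{eq:vol} bounds this inner integral below by $h^q/2$. Put $\gamma=h^s/(8B)$ and $b_0=sB/(\gamma\varepsilon)$. Together with \eqref{eq:in}, for $b\ge b_0$ we obtain
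\begin{equation}\label{eq:gap}
\E[\psi_{Z_G}\{u(X_S)\}-\psi_{Z_G}\{u(X'_S)\}]\ge3\gamma .
\end{equation}

\emph{Step 2: the signal survives the errors.}
Set $\xi_l=\epsilon_t$ if $u_l=f_t$ is of type (a), and $\xi_l=0$ if $u_l$ is of type (b). The vector $\xi$ is independent of $X$. By the logarithmic moment bound, there is a constant $D_0\ge1$ with $\PP(\|\xi\|_\infty>D_0)\le1/8$. For $\|\omega\|_\infty\le\omega_0=1/(4sD_0)$,
\[
|1-\E e^{\ii\omega^\top\xi}|\le\E\min(2,|\omega^\top\xi|)\le1/2 .
\]
Apply Lemma~\ref{lem:approx} on $[-B,B]^q$ to approximate every $\psi_z$ within $\gamma$ by $\sum_{\omega\in\Omega}a_\omega(z)e^{\ii\omega^\top v}$. Here $\Omega$ is a fixed finite set of frequencies bounded by $\omega_0$, and $|a_\omega(z)|\le\Lambda$. The variable $Z_G$ is a function of $Z_{A\cup J}$, and $\E\{e^{\ii\omega^\top u(X'_S)}\mid X\}=\E_Ae^{\ii\omega^\top u(X_S)}$. So \eqref{eq:gap} yields
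\[
\gamma\le\Big|\sum_{\omega\in\Omega}\E\{a_\omega(Z_G)\,\Pi e^{\ii\omega^\top u(X_S)}\}\Big|
\le|\Omega|\Lambda\max_{\omega\in\Omega}\|\Pi e^{\ii\omega^\top u(X_S)}\|.
\]
Fix a maximizing $\omega$. Put $\gamma_1=\gamma/(8|\Omega|\Lambda)$ and $\Xi=\exp[\ii\omega^\top\{u(X_S)+\xi\}]$. Since $\E(\Xi\mid X)=e^{\ii\omega^\top u(X_S)}\E e^{\ii\omega^\top\xi}$,
\begin{equation}\label{eq:Xi}
\|\Pi\Xi\|\ge4\gamma_1 .
\end{equation}

\emph{Step 3: replacing latent variables by ranks.}
Suppose that $u_l=f_t$ is of type (a), so that $u_l(X_S)+\xi_l=W_t$. Put $\bar V_l=V_t$. The distribution function $H_t$ of $W_t$ is continuous. Hence $U_t=H_t(W_t)$ is uniform and $W_t=H_t^{-1}(U_t)$ almost surely. Monotonicity of $\mathcal D_t$ gives $V_t\ge U_t$ and
\[
\E(V_t-U_t)=\PP(\widetilde Y_t\le Y_t,\ \widetilde W_t>W_t)\le\PP(\widetilde Y_t=Y_t)\le\eta .
\]
For $D,\zeta>0$, let $\bar H$ be $H_t^{-1}$ truncated to $[-D,D]$, extended by $-D$ to the left of $(0,1)$ and by $D$ to the right. The function $\chi_l(v)=\zeta^{-1}\int_v^{v+\zeta}\bar H$ is $(2D/\zeta)$-Lipschitz. By monotonicity,
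\[
\int_0^1|\chi_l-\bar H|\le\int_0^1\{\bar H(v+\zeta)-\bar H(v)\}\,dv\le2D\zeta .
\]
Consequently,
\begin{equation}\label{eq:rank}
\E\min\{2,|\chi_l(\bar V_l)-u_l(X_S)-\xi_l|\}\le2\PP(|W_t|>D)+2D\zeta+2D\eta/\zeta .
\end{equation}
If $u_l$ is of type (b), put $\bar V_l=\sum_tw_tV_t$ and $\chi_l(v)=v$. The left side of \eqref{eq:rank} is then at most $\eta$.

Let $\Psi(v)=\exp\{\ii\sum_l\omega_l\chi_l(v_l)\}$. As $\omega_0\le1$, the quantity $\|\Psi(\bar V)-\Xi\|^2$ is at most twice the sum over $l$ of the left side of \eqref{eq:rank}. Using Assumption~\ref{as:reg}, choose first $D$ large, then $\zeta$ small, and then $\eta_0$ small, so that $\|\Psi(\bar V)-\Xi\|\le\gamma_1$.

The Lipschitz constant of $\Psi$ is now bounded by a constant. Lemma~\ref{lem:approx} gives a polynomial $P$ within $\gamma_1$ of $\Psi$ on $[-1,1]^q$. Its degree is at most a constant $d_0$, and its absolute coefficients sum to at most a constant $\Lambda'$. By \eqref{eq:Xi}, $\|\Pi P(\bar V)\|\ge2\gamma_1$.

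Each $\bar V_l$ is a linear form in $V$ whose absolute coefficients sum to at most one. So $P(\bar V)$ is a constant plus a linear combination of $\mathcal G_{d_0,\ell}$ whose absolute coefficients sum to at most $\Lambda'$. Since $\Pi$ annihilates constants, some $g\in\mathcal G_{d_0,\ell}$ has $\|\Pi g(V)\|\ge2\gamma_1/\Lambda'$. Take $\delta_0=\min\{(2\gamma_1/\Lambda')^2,\kappa/2\}$, and take the worst constants over the finitely many values of $q$ and $e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Suppose that $r$ resolved functions have a minor of absolute value at least $\kappa_1$ on the columns $R$, with $|R|=r$, at $x_0\in\mathcal C$. Let $1\le r'\le r$ and $J\subseteq K\subseteq S$ with $|J|=s+1-r'$. Put
\[
q=|K\setminus J|+1=|K|-s+r' .
\]
Then $q\le r'$ and $q\le|K\cap R|$. Expand the minor by Laplace's rule along $q$ columns in $K\cap R$. There are $\binom rq$ terms, and each complementary minor is at most $(r-q)!B^{r-q}$ in absolute value. So some $q$ of the functions have a minor of absolute value at least $\kappa_1/(s!B^s)$ on these columns. Condition (P2) holds because $|K\setminus J|=q-1$.

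For (i), take $\kappa_1=\kappa_0$ and $r'=\min(r,\ell)$. The selected functions use $q\le\ell$ tasks.

For (ii), let $\Sigma=T^{-1}\sum_t\nabla\mu_t(x_0)\nabla\mu_t(x_0)^\top$ at the given point. For $j\in S$, put $w_{jt}=\partial_j\mu_t(x_0)/(BT)$ and $u_j=\sum_tw_{jt}\mu_t$. Since $|w_{jt}|\le1/T$, we have $u_j\in\mathcal H^\beta(B)$. The $V_t$ are independent given $X$, so $\E|\sum_tw_{jt}\{V_t-\mu_t(X_S)\}|\le T^{-1/2}\le\eta_0$. Thus the $u_j$ are resolved, and their Jacobian at $x_0$ is $\Sigma/B$. The principal $r\times r$ minors of $\Sigma$ sum to the $r$th elementary symmetric function of its eigenvalues, which is at least $\kappa_0^r$. We may therefore take $\kappa_1=\{\kappa_0/(2B)\}^s$ and $r'=r$.
\end{proof}

\section*{Web Appendix B: Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:rank}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Regularity.} The function $h_t=F_t\circ\mathcal D_t$ is nondecreasing with values in $[0,1]$. Hence
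\[
\E|h_t(y+\epsilon_t)-h_t(y'+\epsilon_t)|\le B\int|h_t(y+w)-h_t(y'+w)|\,dw\le B|y-y'| .
\]
For $g\in\mathcal G_{d,\ell}$, it follows that $\mu_g(x)=\E\{g(V)\mid X_S=x\}$ is $L$-Lipschitz with $L=dsB^2$. Also $\E_Ag(V)=\E_A\mu_g$, where $\mu_g$ stands for $\mu_g(X_S)$. By the choice of $b$,
\begin{equation}\label{eq:bias}
A\supseteq S\quad\Longrightarrow\quad\|\mu_g\|^2-Q_g(A)=\|\mu_g-\E_A\mu_g\|^2\le(L/b)^2\le\delta/4 .
\end{equation}
Fix a $\sqrt\delta/4$-net, in the uniform norm, of the $L$-Lipschitz functions from $[0,1]^S$ to $[0,1]$. Let $N_1$ be its size, and put $N_2=\lceil16N_1/\delta\rceil$ and $a=s(N_2+1)$.

\emph{Concentration.} Write $Q_g(A)=\sum_z\rho_z^2/\alpha_z$, where $\alpha_z=\PP(Z_A=z)$ and $\rho_z=\E\{g(V)I(Z_A=z)\}$. On the convex cone $0\le\rho\le\alpha$, the function $\rho^2/\alpha$ is continuous and its partial derivatives are bounded by $2$ and $1$. So if all $\alpha_z$ and $\rho_z$ are estimated within $\tau=\delta/(24b^a)$, then
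\begin{equation}\label{eq:event}
|\widehat Q_g(A)-Q_g(A)|\le\delta/8\qquad\text{for all }g\in\mathcal G_{d,\ell}\text{ and }|A|\le a .
\end{equation}
Apply Hoeffding's inequality, with deviation $\tau/2$, to the sample averages formed with the population ranks. Replacing population ranks by empirical ranks changes $g$ by at most $d\max_t\|\widehat F_t-F_t\|_\infty$. We bound this by $\tau/2$ using $\PP(\|\widehat F_t-F_t\|_\infty>y)\le2e^{-2ny^2}$ (Massart, 1990). Thus \eqref{eq:event} fails with probability at most
\[
2\{T+2(T+1)^d(pb+1)^a\}\exp\{-n\tau^2/(2d^2)\}.
\]
This is at most $e^{-n/C}$ when $n\ge C\log(pT)$ and $C$ is large. We now assume \eqref{eq:event}. It gives $|\widehat\Delta(J\mid A)-\Delta(J\mid A)|\le\delta/4$ whenever $|A\cup J|\le a$.

\emph{Part (i).} Let $A_0\subset A_1\subset\cdots$ be the successive selected sets, and let $\Pi_i=\E_{A_i}-\E_{A_{i-1}}$. These projections are mutually orthogonal. If step $i\le N_2+1$ is taken, then $|A_i|\le a$, so $\|\Pi_i\mu_g\|>\sqrt\delta/2$ for some $g$. Some member $\mu$ of the net then has $\|\Pi_i\mu\|^2>\delta/16$. Since $\sum_i\|\Pi_i\mu\|^2\le1$, each member serves fewer than $16/\delta$ steps. There are therefore at most $N_2$ steps. Each scan examines $O(p^k)$ sets, at cost $O(n)$ per set and monomial, and ranking costs $O(Tn\log n)$. This proves the bounds on size and time. At termination,
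\begin{equation}\label{eq:stop}
\Delta(J\mid\widehat A)\le3\delta/4\qquad\text{for all }J\subseteq[p]\setminus\widehat A\text{ with }|J|\le k .
\end{equation}
By Theorem~\ref{thm:pop}, no such $J$ is $\ell$-pivotal in $S\setminus\widehat A$.

\emph{Part (ii).} We first show that
\begin{equation}\label{eq:rest}
S\not\subseteq A\quad\Longrightarrow\quad\Delta(S\setminus A\mid A)\ge\delta .
\end{equation}
Take $j\in S\setminus A$. Under the first alternative of Assumption~\ref{as:signal}, $\|\mu_t-\E_A\mu_t\|^2\ge\kappa$ for some $t$. By \eqref{eq:bias}, the gain for $g(v)=v_t$ is then at least $\kappa-\delta/4\ge\delta$. Under the second alternative, $\{j\}$ is $\ell$-pivotal in $\{j\}$. Apply Theorem~\ref{thm:pop} with conditioning set $(A\cup S)\setminus\{j\}$, and use that $Q_g$ is nondecreasing under inclusion. This proves \eqref{eq:rest}.

Since $k\ge k_\ell$, part (i) gives $|S\setminus\widehat A|\le k$. Then \eqref{eq:stop} and \eqref{eq:rest} force $S\subseteq\widehat A$. For $j\in S$, \eqref{eq:rest} gives $\widehat\Delta(\{j\}\mid\widehat A\setminus\{j\})\ge3\delta/4$. For $j\in\widehat A\setminus S$, \eqref{eq:bias} bounds the same quantity by $\delta/2$. Hence $\widehat S=S$.
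\end{proof}

\emph{Implementation by queries.} For $g(v)=v_{t_1}\cdots v_{t_{d'}}$ and independent copies $Y^{(1)},\ldots,Y^{(d')}$ of the outcome vector,
\[
\rho_z=\PP\big(Z_A=z,\ Y^{(i)}_{t_i}\le Y_{t_i}\text{ for all }i\le d'\big).
\]
So $\rho_z$ and $\alpha_z$ are values of $(\ell,d+1)$-queries. Replace the answer for $\alpha_z$ by its positive part $\hat\alpha_z$, and truncate the answer for $\rho_z$ to $[0,\hat\alpha_z]$. The errors remain at most $\tau$. At tolerance $\delta/(24b^a)$, \eqref{eq:event} therefore holds for every quantity requested, and the rest of the proof is unchanged.

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
If $|S\setminus\widehat A|\ge s+1-r$, Proposition~\ref{prop:rank} supplies a pivotal subset of size $k$, contrary to Theorem~\ref{thm:alg}(i). If $r=s$, each $\{j\}$ is pivotal in $\{j\}$, so Assumption~\ref{as:signal} holds. Theorem~\ref{thm:alg} gives the remaining claims.
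\end{proof}

\section*{Web Appendix C: Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}}

Steps 2 and 3 below use the standard second-moment method for query lower bounds, as in Joshi et al.\ (2024). We give them in full because our queries involve several subjects and restricted sets of tasks.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=k_\ell(\M)$. There is $K\subseteq[s]$ with $|K|\ge k$ such that every combination $v$ of at most $\ell$ rows has $v_K=0$ or $\|v_K\|_0\ge k$. This follows from the minimality of $k$ when $k\ge2$. When $k=1$, take $K=[s]$.

\emph{Step 1: small groups carry no information.} Fix $U$ with $|U|\le\ell$. Let $\varrho(y\mid x)$ be the conditional density of $Y_U$ given $(X_{\iota(j)})_{j\le s}=x$, and put $\bar\varrho=\int\varrho\,dx_K$. The density $\varrho$ is a product over tasks. The factor of a continuous task is a smooth $1$-periodic function of $\theta_t^\top x$. The factor of a binary task is $(2\pm c_t)/4$. So, for each $y$, $\varrho$ has an absolutely convergent Fourier series in $x$ with frequencies
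\[
v=\sum_{t\in U}\sigma_t\theta_t,\qquad\sigma_t\in\mathbb Z,\qquad|\sigma_t|\le1\text{ for }t>T_1 .
\]
Suppose that $\sigma_t\ne0$ for some binary task. The binary tasks contribute $\sum_i\sigma_{T_1+i}(j+1)^{i-1}$ to $v_j$. This integer is nonzero, because its leading term exceeds the sum of the others in absolute value, and its absolute value is less than $N$. The continuous tasks contribute a multiple of $N$. Hence $v_j\ne0$ for every $j$. If no binary task has $\sigma_t\ne0$, then $v$ is a combination of at most $\ell$ rows of $\M$. In both cases $v_K=0$ or $\|v_K\|_0\ge k$. Integrating term by term,
\begin{equation}\label{eq:indep}
\int\varrho\,dx_{K\setminus G}=\bar\varrho\qquad\text{for all }G\subseteq K\text{ with }|G|<k .
\end{equation}
The logistic log density is $1$-Lipschitz and $|f_t|\le\log3$. Each factor of $\varrho$ thus varies with $x$ by a ratio of at most $9$, and $\varrho/\bar\varrho\le9^\ell$.

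\emph{Step 2: one query rarely helps.} Fix $\iota$ outside $K$. Choose it on $K$ uniformly among injections into the remaining $p'=p-s+|K|$ positions, which we call free. Let $P_\iota$ be the resulting law of $(X,Y)$. Under the reference law $P_0$, the outcomes and the nonfree predictors have their true joint law, and the free predictors are uniform and independent of them. The law $P_0$ does not depend on the random part of $\iota$.

Consider an $(\ell,m)$-query $\phi$ on the tasks $U$. Let $O$ collect $Y_U$ and the nonfree predictors of the $m$ subjects. Under $P_0$, the free columns $\mathbf X_j\in[0,1]^m$ are independent of each other and of $O$. We thus have the orthogonal Hoeffding decomposition over sets $G$ of free positions,
\[
\phi=\sum_G\phi_G,\qquad\phi_G=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\E_0(\phi\mid O,\mathbf X_{G'}),\qquad\sum_G\E_0\phi_G^2\le1 .
\]
The likelihood ratio $\mathcal L$ of the queried variables is the product of $\varrho/\bar\varrho$ over the $m$ subjects. It has mean one and is at most $9^{\ell m}$, so $\E_0\mathcal L^2\le9^{\ell m}$. By \eqref{eq:indep}, $\mathcal L_\emptyset=1$, and for nonempty $G$ we have $\mathcal L_G=0$ unless $G\subseteq\iota(K)$ and $|G|\ge k$. The Cauchy--Schwarz inequality gives
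\[
(\E_\iota\phi-\E_0\phi)^2\le9^{\ell m}\sum_{G\subseteq\iota(K),\ |G|\ge k}\E_0\phi_G^2 .
\]
A fixed $G$ with $|G|\ge k$ lies in $\iota(K)$ with probability at most $(|K|/p')^{|G|}\le(s/p)^k$. By Markov's inequality over the random $\iota$,
\[
\PP(|\E_\iota\phi-\E_0\phi|>\tau)\le\varepsilon_*:=9^{\ell m}\tau^{-2}(s/p)^k .
\]

\emph{Step 3: adaptive algorithms.} Suppose that the algorithm makes at most $N_*$ queries. Run it with the answers $\E_0\phi$. The queries and output of this reference run are independent of $\iota$. Under $P_\iota$, let the oracle answer $\E_0\phi$ whenever this is within $\tau$ of $\E_\iota\phi$, and answer exactly otherwise. The two runs differ with probability at most $N_*\varepsilon_*$. The reference output has size at most $p/8$ and contains $\iota(K)$ with probability at most $p/(8p')\le1/4$. Success therefore requires $1/2\le1/4+N_*\varepsilon_*$, which is the stated bound.
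\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
(i) Assumptions~\ref{as:design}--\ref{as:reg} hold with $\mathcal C=[0,1]^S$, $\beta=s+1$ and $B$ large. For a continuous task, $\nabla f_t(x)=\lambda_t(x)M_t$, where the scalar $\lambda_t$ is nonzero almost everywhere if $M_t\ne0$. For a binary task, $\mu_t=3/4+c_t/8$, whose conditional variance given $X_{-j}$ is $1/128$ for each $j\in S$. So Assumption~\ref{as:signal} holds for small $\kappa$.

Let $|K|>k_\ell(\M)$. Take $v$ as in the definition of $k_\ell(\M)$, and let $J$ be the support of $v_K$. Among the rows forming $v$, select $q\le\ell$ whose restrictions to $K$ are a basis for the span of the restrictions of those rows. They are independent on $K$. They are dependent on $K\setminus J$, because $v_K$ is a nontrivial combination of them that vanishes there. The corresponding target functions satisfy (P1) and (P2) for small $\kappa$. Hence $k_\ell\le k_\ell(\M)$. The query implementation of Algorithm~\ref{alg} uses $O(p^{k_\ell})$ queries, and Theorem~\ref{thm:lower} requires order $p^{k_\ell(\M)}$. So the exponents agree.

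(ii) The upper bound follows from Proposition~\ref{prop:rank}(i) and the query implementation. For the lower bound, take $T_1=r$, $T_2=T-r$ and $M_{tj}=j^{t-1}$. This matrix has rank $r$ and the target functions are infinitely differentiable, so the model belongs to the stated class. A nonzero combination of at most $\ell$ rows lists the values at $1,\ldots,s$ of a nonzero polynomial with at most $\min(r,\ell)$ terms. By Descartes' rule of signs, this polynomial has at most $\min(r,\ell)-1$ positive roots. Taking $K=[s]$ gives $k_\ell(\M)\ge s+1-\min(r,\ell)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section*{Web Appendix D: The Size of $\delta_0$}

Let $s=T=2$ and $S=\{1,2\}$, with uniform $X$, independent standard normal errors and $Y_t=W_t$. For an integer $N\ge4$, take
\[
f_t(x)=N^{-\beta}\cos(2\pi\theta_t^\top x),\qquad\theta_1=(N,N+1),\qquad\theta_2=(N+1,N).
\]
Assumptions~\ref{as:design}--\ref{as:reg} hold with $B$ free of $N$. The absolute Jacobian determinant attains $4\pi^2(2N+1)N^{-2\beta}$, so $\{1\}$ is $2$-pivotal in $S$ with $\kappa=N^{-2\beta}$.

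For $|g|\le1$, the Hermite expansion of the normal density gives
\[
\E\{g(V)\mid X\}=\sum_{i,j\ge0}a_{ij}f_1^if_2^j,\qquad|a_{ij}|\le1 .
\]
A nonzero integer combination $\sigma_1\theta_1+\sigma_2\theta_2$ with second coordinate zero has $|\sigma_1|+|\sigma_2|\ge2N+1$. Hence $\E(f_1^if_2^j\mid X_1)$ is constant when $i+j\le2N$. It follows that, for all $b$ and $d$,
\[
\Delta(\{1\}\mid\emptyset)^{1/2}\le\sum_{i>2N}(i+1)N^{-\beta i}\le\sum_{i>2N}2^{-i}=4^{-N}.
\]
For these values of $\kappa$, any valid constant in Theorem~\ref{thm:pop} therefore satisfies $\delta_0\le\exp(-\kappa^{-1/(2\beta)})$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abbe, E., Boix-Adser\`a, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{Conference on Learning Theory}.
\item Ansari, J. and Fuchs, S. (2024). A simple extension of Azadkia \& Chatterjee's rank correlation to multi-response vectors. arXiv:2212.01621.
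\item Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Annals of Statistics} 49, 3070--3102.
\item Barzilai, D. and Shamir, O. (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
\item Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{ACM Symposium on Theory of Computing}.
\item Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
\item Chen, Z., Badrinarayanan, V., Lee, C.-Y., and Rabinovich, A. (2018). GradNorm: gradient normalization for adaptive loss balancing in deep multitask networks. \emph{International Conference on Machine Learning}.
\item Chor, B., Goldreich, O., H\aa stad, J., Friedman, J., Rudich, S., and Smolensky, R. (1985). The bit extraction problem or $t$-resilient functions. \emph{IEEE Symposium on Foundations of Computer Science}.
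\item Collins, L., Hassani, H., Soltanolkotabi, M., Mokhtari, A., and Shakkottai, S. (2024). Provable multi-task representation learning by two-layer ReLU neural networks. \emph{International Conference on Machine Learning}.
\item Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Annals of Statistics} 40, 2667--2696.
\item Dandi, Y., Troiani, E., Arnaboldi, L., Pesce, L., Zdeborov\'a, L., and Krzakala, F. (2024). The benefits of reusing batches for gradient descent in two-layer networks. \emph{International Conference on Machine Learning}.
\item Davies, M. E. and Eldar, Y. C. (2012). Rank awareness in joint sparse recovery. \emph{IEEE Transactions on Information Theory} 58, 1135--1146.
\item Huang, Z., Deb, N., and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. \emph{Journal of Machine Learning Research} 23.
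\item Joshi, N., Misiakiewicz, T., and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45, 983--1006.
\item Kendall, A., Gal, Y., and Cipolla, R. (2018). Multi-task learning using uncertainty to weigh losses for scene geometry and semantics. \emph{IEEE Conference on Computer Vision and Pattern Recognition}.
\item Kong, Y., Li, D., Fan, Y., and Lv, J. (2017). Interaction pursuit in high-dimensional multi-response regression via distance correlation. \emph{Annals of Statistics} 45, 897--922.
\item Li, H., Wang, T., Zhang, S., and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.
\item Lounici, K., Pontil, M., Tsybakov, A. B., and van de Geer, S. (2009). Taking advantage of sparsity in multi-task learning. \emph{Conference on Learning Theory}.
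\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.
\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Mathematical Methods of Statistics} 16, 63--76.
\item Sard, A. (1942). The measure of the critical values of differentiable maps. \emph{Bulletin of the American Mathematical Society} 48, 883--890.
\item Singleton, R. C. (1964). Maximum distance $q$-nary codes. \emph{IEEE Transactions on Information Theory} 10, 116--118.
\item Zhang, V., Yuan, Y., Raudies, F., Adeoti, B., Leung, B. Y. C., Girija, S. S., and Zhang, N. (2026). Learned cross-task relationships in multi-task models. arXiv:2609.28776.
\end{list}

\end{document}
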